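# The Limits of Submodular Multi-Label Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we determine which losses can be used for max-margin training of submodular multi-label classifiers, and how accurately. The bottleneck is constraint generation, i.e., maximising the sum of the score and the loss. For every continuous loss of the confusion matrix, or of any fixed number of label counts, we show that the best additive error attainable in polynomial time is the largest violation of Jensen's inequality along a chain of predictions. The lower bound is unconditional for general submodular energies given by an oracle, and holds for graph-cuts under the Small-Set Expansion Hypothesis. Exact constraint generation is polynomial if this violation is zero, and NP-hard otherwise. We compute the threshold in closed form for the F-score and the Jaccard index. We then drop the restriction to counts: for every Lipschitz loss, we characterise the best error attainable with polynomially many queries in terms of short lists of gradients.

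## 1 Introduction

Submodular models let a classifier exploit positive correlations between labels while keeping prediction exact. They are commonly trained as structured support vector machines [2, 4], which requires repeatedly maximising the score plus the loss. The Hamming loss can be absorbed into the unary scores. Many of the measures by which classifiers are judged, the F-score among them, cannot.

Petterson and Caetano [1] met this difficulty when training a graph-cut model for the F-score. They gave a constraint generation algorithm whose output is contained in an optimal solution, and a test that sometimes certifies optimality. They regarded the problem as intractable because a cardinality-constrained subproblem is NP-hard, but gave no reduction to the problem itself. Two questions remain. How well can an efficient algorithm do for the F-score? And what property of a loss decides whether it can be combined with a submodular model?

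In this paper we answer both. For losses of a fixed number of counts the answer is one number, the *chain gap*. It is the optimal error for constraint generation, and also for the training objective when scores are affine in the parameters (Theorems 1 and 5). For the F-score, when a fraction $p\le\sqrt5-2$ of the labels is present, it equals
$$\Big(1-\sqrt{2p/(1+p)}\Big)^2 .$$
This tends to 1 as $p\to0$, and error 1 is obtained by ignoring the loss altogether. For an arbitrary Lipschitz loss, with no symmetry assumed, the deciding property is a list version of supermodularity (Theorems 2 and 3). A supermodular loss has one gradient at each point that is correlated with every set of larger loss. We show that a polynomial *list* of such gradients is sufficient, and that it is necessary.

**Related Work.** Without label interactions, Joachims [3] handles every confusion-matrix loss by enumerating counts, and this extends to bounded treewidth [7]. For graph-cuts, [5] treats a convex label-count loss exactly. Yu and Blaschko [6] use supermodularity of the loss, aligned with that of the score, as a sufficient condition for tractability. Message passing [8] and linear programming relaxations [9] have been applied to other losses without matching upper and lower bounds. In [10] optimal guarantees are obtained for a class of nearly submodular objectives, whereas our bounds are optimal for each loss separately.

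Several of our tools are borrowed. Algorithm 1 combines the enumeration in [3] with standard relaxation and threshold rounding, as used for label counts in [9, 11] and for other constraints in [12]. What is new is its guarantee and its optimality. Algorithm 2 is analysed by a potential argument familiar from boosting and regularity lemmas [13]. Hiding a set in a submodular function is the method of [14, 15], although our construction differs. Our characterisation by covering numbers is inspired by Feldman's for statistical queries [16]. The graph-cut bounds start from the expansion hardness of [17, 19] and use Cartesian products in the manner of [18].

## 2 The Model

### 2.1 Scores

There are $V$ labels, and we identify a set $S$ of labels with its indicator vector. A *score* $s$ is a supermodular set function, so that the energy $-s$ is submodular. It is *pairwise* if $s(S)=S^TAS+\text{const}$ with $A_{ij}\ge0$ for $i\ne j$, which is the model of [1].

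A *prediction call* maximises $s$ plus a linear function. This takes one graph-cut for a pairwise score, and polynomially many value queries in general [20]. Given a loss $\Delta(S)$, with the ground truth fixed, *constraint generation* is the problem
$$\mathrm{OPT}=\max_S\,[\,s(S)+\Delta(S)\,].\tag{1}$$
The *error* of $S$ is $\mathrm{OPT}-s(S)-\Delta(S)$.

Inner products and norms are normalised: $\langle a,b\rangle=\frac1V\sum_ia_ib_i$, $\|a\|_2^2=\langle a,a\rangle$ and $\|a\|_1=\frac1V\sum_i|a_i|$. The *level sets* of $x\in[0,1]^V$ are $x^t=\{i:x_i>t\}$. The Lovász extension of a set function $h$ is $\hat h(x)=\mathbb E\,h(x^t)$, with $t$ uniform in $[0,1)$.

If $s$ is supermodular then $\hat s$ is concave [21]. Moreover, add the labels in decreasing order of $x_i$, and let $w_i$ be $V$ times the increase in $s$ when label $i$ is added. Then
$$s(R)\le\hat s(x)+\langle w,R-x\rangle\quad\text{for every set }R.\tag{2}$$

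### 2.2 Loss Functions

A *count loss* is given by a constant $d$, positive rational proportions $p_1,\dots,p_d$ summing to one, and a continuous function $L:[0,1]^d\to\mathbb R$. The labels are partitioned into groups $G_j$ of size $p_jV$, the ground truth $T$ is a union of groups, and
$$\Delta(S)=L(z(S)),\qquad z_j(x)=\frac1{|G_j|}\sum_{i\in G_j}x_i .$$
Confusion-matrix losses are the case where the groups are $T$ and its complement. We assume that $L$ can be evaluated at rational points in polynomial time. If its values are irrational, 'exact' means to any prescribed number of bits.

A *chain variable* is a random vector $Z\in[0,1]^d$ with finitely many values, any two of which are comparable coordinatewise. The *chain gap* is
$$\gamma(L)=\sup_{Z}\,[\,L(\mathbb EZ)-\mathbb E\,L(Z)\,],\tag{3}$$
where the supremum is over chain variables. We call $L$ *chain-convex* if it is convex on every segment whose endpoints satisfy $a\le b$.

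A *Lipschitz loss* is any set function with $|\Delta(S)-\Delta(S')|\le\|S-S'\|_1$. Other Lipschitz constants are handled by scaling. Comparing level sets gives $|\hat\Delta(x)-\hat\Delta(x')|\le\|x-x'\|_1$.

## 3 Learning Algorithms

**Optimisation Problem.** Given $m$ training instances, the estimator of [2] minimises
$$J(\theta)=\frac\lambda2\sum_i\theta_i^2+\frac1m\sum_{r=1}^m\Big(\max_S\,[\,s^r_\theta(S)+\Delta^r(S)\,]-s^r_\theta(T^r)\Big),\qquad\lambda>0 .$$
The scores are affine in $\theta$, and specified coordinates of $\theta$ are kept non-negative so that the scores remain pairwise.

**Count Losses.** We relax (1) once for each of the at most $(V+1)^d$ values of $z(S)$. For a pairwise score each relaxation is a linear program. In general it is solved by the ellipsoid method [20].

> **Algorithm 1** Constraint generation for count losses
> 1. For each count vector $c$, maximise $\hat s(x)+L(c)$ over $x\in[0,1]^V$ with $z(x)=c$.
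> 2. Let $U$ be the largest value found, attained at $x$.
> 3. Return $U$ and the level set $S$ of $x$ that maximises $s+\Delta$.

**Theorem 1** *Algorithm 1 runs in polynomial time and satisfies*
$$\mathrm{OPT}\le U\le s(S)+\Delta(S)+\gamma(L).$$
*We have $\gamma(L)=0$ if and only if $L$ is chain-convex. If the training losses have average chain gap $\bar\gamma$, then $J$ can be minimised to within $\bar\gamma+\delta$ in time polynomial in the input size and $\log(1/\delta)$.*

All proofs are in the appendices. The quantity $U-s(S)-\Delta(S)$ also certifies the error on each individual instance.

**Lipschitz Losses.** Let $0<\tau\le\beta$. A *gradient list* at $x\in[0,1]^V$ is a set $\mathcal A_x\subseteq[-1,1]^V$ such that, for every set $R$,
$$\Delta(R)>\hat\Delta(x)+\beta\quad\Longrightarrow\quad\langle a,R-x\rangle>\tau\ \text{ for some }a\in\mathcal A_x.\tag{4}$$
The *list number* $N(\beta,\tau)$ is the least $N$ such that every $x$ has a list of size at most $N$. It is at most $2^V$, since $\langle2R-\mathbf 1,R-x\rangle=\|R-x\|_1\ge\Delta(R)-\hat\Delta(x)$.

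By (2), a supermodular loss has $N(\tau,\tau)\le1$. If $\Delta$ is a convex function of $n$ statistics $\langle a_r,S\rangle$, with $a_r\in[-1,1]^V$, and this function is 1-Lipschitz in the maximum norm, then the vectors $\pm a_r$ show that $N(\tau,\tau)\le2n$. For a maximum or an average of losses, the union of their lists is a list.

> **Algorithm 2** Constraint generation from gradient lists
>
> Explore a tree of depth $D=\lfloor1/(4\tau^2)\rfloor$ with root $x=\frac12\mathbf 1$. At each node $x$:
> 1. Sort the labels by decreasing $x_i$. For each of the $V+1$ prefixes $C$, compute $h(C)=\max_M[s(M)-\|C-M\|_1]$ and record a maximiser $M$.
> 2. Form the vector $w$ of (2) for the function $h$.
> 3. For each $a\in\mathcal A_x\cup\{w\}$, create the child $x+\tau a$, clipped to $[0,1]^V$.
>
> Return the recorded set that maximises $s+\Delta$.

**Theorem 2** *For every Lipschitz loss and every score, Algorithm 2 with shortest lists has error at most $\beta+\tau$. It makes at most $(V+1)(D+1)(N(\beta,\tau)+1)^D$ prediction calls.*

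No bound on the score is needed. For fixed $\tau$ the running time is polynomial whenever the loss and its lists can be computed in polynomial time.

## 4 Optimality of the Algorithms

We first show that long lists defeat every algorithm, even one with unlimited time and full knowledge of the loss.

**Theorem 3** *Let $\Delta$ be a Lipschitz loss, $k\ge2$ an integer and $\beta\ge1/k^2$. Suppose a randomised algorithm makes at most $Q$ value queries and, on every score, has error at most $\beta-2/k$ with probability at least $2/3$. Then*
$$Q+1\ge\frac{N(\beta,1/k^2)}{3k^2V}.$$

**Corollary 4** *Take any sequence of Lipschitz losses, one for each $V$. The infimum of the constant errors attainable with polynomially many queries is exactly*
$$\beta^*=\inf\{\beta>0:\ N(\beta,\tau)\text{ is polynomially bounded in }V\text{ for some }\tau\in(0,\beta]\}.$$
*Algorithm 2 attains every error above $\beta^*$ with polynomially many prediction calls.*

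For count losses the lower bound extends to pairwise scores and to training. Two parts of the next theorem use the Small-Set Expansion Hypothesis (SSEH), as stated in [17]: for every $\eta>0$ there is $\delta>0$ such that it is NP-hard to tell whether a graph has a set of volume $\delta$ with edge expansion at most $\eta$, or all such sets have expansion at least $1-\eta$.

**Theorem 5** *Fix a count loss with $\gamma=\gamma(L)>0$, and let $0<\varepsilon<\gamma$.*

*(a) For general scores, attaining error $\gamma-\varepsilon$ with probability $2/3$ requires $e^{\Omega(V)}$ value queries.*

*(b) For pairwise scores, exact constraint generation is NP-hard.*

*(c) Under SSEH, attaining error $\gamma-\varepsilon$ for pairwise scores is NP-hard.*

*(d) Under SSEH, no polynomial-time algorithm always finds $\theta$ with $J(\theta)\le\min J+\gamma-\varepsilon$, unless $\mathrm{NP}=\mathrm{RP}$.*

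Theorems 1 and 5(b) give a dichotomy: exact constraint generation is polynomial for chain-convex count losses and NP-hard for all other count losses. Part (d) says that a solver which avoids constraint generation does no better. Its instances have shared pairwise parameters and a fixed term in the score, so they are more general than the parameterisation in [1].

## 5 Results for Standard Measures

**F-Score and Jaccard Index.** Let $p=|T|/V\in(0,1)$ and $\rho=(1-p)/p$. In terms of the true and false positive rates $u$ and $v$, the F-score is $2u/(1+u+\rho v)$ and the Jaccard index is $u/(1+\rho v)$. The loss is one minus the measure.

**Theorem 6** *The chain gap of the Jaccard loss is $(1-\sqrt p)^2$. That of the F-score loss is*
$$\begin{cases}\big(1-\sqrt{2p/(1+p)}\big)^2&\text{if }p\le\sqrt5-2,\\[2pt] 2(1-p^{1/3})^3/(1-p)&\text{if }p\ge\sqrt5-2.\end{cases}$$

Table 1: Optimal worst-case error. The middle columns use the average label densities of the datasets in [1]. The upper bounds hold for every $V$, and the lower bounds are asymptotic.

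| $p$ | 0.5 | 0.302 (*yeast*) | 0.0636 (*enron*) | 0.001 |
|---|---|---|---|---|
| F-score | 0.035 | 0.102 | 0.428 | 0.913 |
| Jaccard | 0.086 | 0.203 | 0.559 | 0.938 |

When $p$ is unrestricted, a recent preprint on sparsest cut [19] lets us remove SSEH. No other result here depends on that preprint.

**Theorem 7** *For every fixed $\varepsilon\in(0,1)$, attaining error $1-\varepsilon$ for the F-score loss, with pairwise scores and arbitrary ground truth, is NP-hard.*

**Other Measures.** The geometric mean, harmonic mean and minimum of sensitivity and specificity are concave, so their losses are handled exactly. The product $(1-u)v$ of the two error rates is supermodular in the set of mistakes, yet it is not chain-convex and is therefore hard.

A quadratic loss $z^THz$ is chain-convex exactly when $H$ is copositive. For $d\ge5$ some copositive matrices are not the sum of a positive semidefinite and a non-negative matrix [22]. The tractable quadratics thus go beyond sums of convex and supermodular ones.

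## 6 Conclusion

We identified the property of a loss that governs constraint generation in submodular models. For count losses it is the chain gap, and for Lipschitz losses it is the list number. In both cases a single algorithm is optimal for every loss in the class. Our lower bounds are worst-case statements about max-margin optimisation, and are compatible with the good empirical behaviour reported in [1]. Removing SSEH at fixed label density, and extending Corollary 4 beyond Lipschitz losses, are not settled here.

## References

[1] J. Petterson and T. Caetano, "Submodular multi-label learning," in *NIPS*, 2011.

[2] I. Tsochantaridis, T. Joachims, T. Hofmann, and Y. Altun, "Large margin methods for structured and interdependent output variables," *JMLR*, 2005.

[3] T. Joachims, "A support vector method for multivariate performance measures," in *ICML*, 2005.

[4] B. Taskar, V. Chatalbashev, and D. Koller, "Learning associative Markov networks," in *ICML*, 2004.

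[5] P. Pletscher and P. Kohli, "Learning low-order models for enforcing high-order statistics," in *AISTATS*, 2012.

[6] J. Yu and M. B. Blaschko, "An efficient decomposition framework for discriminative segmentation with supermodular losses," arXiv:1702.03690, 2017.

[7] A. Bauer and S. Nakajima, "Polynomial-time exact MAP inference on discrete models with global dependencies," arXiv:1912.12090, 2019.

[8] D. Tarlow and R. Zemel, "Structured output learning with high order loss functions," in *AISTATS*, 2012.

[9] M. Ranjbar et al., "Optimizing nondecomposable loss functions in structured prediction," *IEEE Trans. PAMI*, 2013.

[10] M. El Halabi and S. Jegelka, "Optimal approximation for unconstrained non-submodular minimization," in *ICML*, 2020.

[11] Y. Lim, K. Jung, and P. Kohli, "Energy minimization under constraints on label counts," in *ECCV*, 2010.

[12] R. Iyer, S. Jegelka, and J. Bilmes, "Monotone closure of relaxed constraints in submodular optimization," in *UAI*, 2014.

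[13] L. Trevisan, M. Tulsiani, and S. Vadhan, "Regularity, boosting, and efficiently simulating every high-entropy distribution," in *CCC*, 2009.

[14] Z. Svitkina and L. Fleischer, "Submodular approximation: Sampling-based algorithms and lower bounds," in *FOCS*, 2008.

[15] J. Vondrák, "Symmetry and approximability of submodular maximization problems," *SIAM J. Comput.*, 2013.

[16] V. Feldman, "A general characterization of the statistical query complexity," in *COLT*, 2017.

[17] P. Raghavendra, D. Steurer, and M. Tulsiani, "Reductions between expansion problems," in *CCC*, 2012. Full version arXiv:1011.2586.

[18] S. Sachdeva and M. Tulsiani, "Cuts in Cartesian products of graphs," preprint, 2011.

[19] OpenAI, "Constant-factor hardness of uniform sparsest cut," preprint, github.com/openai/math, 2026.

[20] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

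[21] L. Lovász, "Submodular functions and convexity," in *Mathematical Programming: The State of the Art*, 1983.

[22] M. Hall and M. Newman, "Copositive and completely positive quadratic forms," *Proc. Cambridge Philos. Soc.*, 1963.

[23] L. Valiant and V. Vazirani, "NP is as easy as detecting unique solutions," *Theor. Comput. Sci.*, 1986.

## Appendix A: The Algorithms

**Proof of Theorem 1** An optimal set is feasible in the relaxation for its own counts, so $U\ge\mathrm{OPT}$. Let $x$ attain $U$. The level sets of $x$ are nested, so $z(x^t)$ is a chain variable with mean $z(x)$. Hence
$$\mathbb E[s(x^t)+\Delta(x^t)]\ge\hat s(x)+L(z(x))-\gamma(L)=U-\gamma(L),$$
and the best level set is at least as good.

If $\gamma(L)=0$, two-point chain variables show that $L$ is chain-convex. Conversely, let $L$ be chain-convex, and let $Z$ take its largest value $b$ with probability $\pi<1$. The vector $a=\mathbb E[Z\mid Z\ne b]$ satisfies $a\le b$, so $L(\mathbb EZ)\le(1-\pi)L(a)+\pi L(b)$. Induction on the number of values gives $L(\mathbb EZ)\le\mathbb EL(Z)$.

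For training, replace each inner maximum in $J$ by its $U$. Each $U$ is a maximum of affine functions of $\theta$, and Algorithm 1 finds an active one. The new objective is therefore convex, has computable values and subgradients, and lies between $J$ and $J+\bar\gamma$. The regulariser confines its minimiser to a ball of computable radius, so the ellipsoid method applies. ■

The next lemma serves both the upper and the lower bound.

**Lemma 8** *Let $I$ be a finite lattice and $c:I\to\mathbb R$ submodular. Let $\iota\mapsto M_\iota$ send joins to unions and meets to intersections. Then $S\mapsto\min_\iota[c(\iota)+\|S-M_\iota\|_1]$ is submodular.*

**Proof** The function $|a-b|$ is submodular on $\{0,1\}^2$, so the bracket is jointly submodular in $(S,\iota)$. If $\iota$ and $\iota'$ are optimal for $S$ and $S'$, use $\iota\vee\iota'$ for $S\cup S'$ and $\iota\wedge\iota'$ for $S\cap S'$. ■

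**Proof of Theorem 2** By Lemma 8 with $c=-s$, the function $h$ is supermodular. By its definition it is Lipschitz and $h\ge s$. In particular $w\in[-1,1]^V$. Since $\Delta$ is Lipschitz, the set $M$ recorded for $C$ satisfies
$$s(M)+\Delta(M)=h(C)+\|C-M\|_1+\Delta(M)\ge h(C)+\Delta(C).\tag{5}$$

Let $R$ be optimal for (1). Call a node $x$ *good* if $h(R)\le\hat h(x)+\tau$ and $\Delta(R)\le\hat\Delta(x)+\beta$. At a good node, $\hat h(x)+\hat\Delta(x)\ge\mathrm{OPT}-\beta-\tau$. Every level set is a prefix, so (5) gives a recorded set of error at most $\beta+\tau$.

If $x$ is not good, (2) or (4) gives $a\in\mathcal A_x\cup\{w\}$ with $\langle a,R-x\rangle>\tau$. Clipping does not increase the distance to $R$, so the corresponding child $x'$ satisfies
$$\|R-x'\|_2^2\le\|R-x\|_2^2-2\tau\langle a,R-x\rangle+\tau^2<\|R-x\|_2^2-\tau^2 .$$
At the root the squared distance is $1/4<(D+1)\tau^2$, so some node of depth at most $D$ is good. There are at most $(D+1)(N(\beta,\tau)+1)^D$ nodes, and each makes $V+1$ calls. ■

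## Appendix B: Query Lower Bounds

The argument has two steps. We first build a score that rewards a hidden set $R$ but can be detected only through linear tests of $R-x$. We then choose $R$ at random so that each test is unlikely to succeed.

**Lemma 9** *Let $\Delta$ be Lipschitz, $x\in[0,1]^V$ and $\tau=1/k^2$. There are scores $s_0$ and $s_R$, one for every set $R$, such that:*

*(i) $s_0+\Delta\le0$ everywhere;*

*(ii) $s_R(R)\ge-\hat\Delta(x)-2/k$;*

*(iii) for every $S$ there are at most $k^2$ vectors $a\in[-1,1]^V$, independent of $R$, such that $s_R(S)=s_0(S)$ whenever all of them satisfy $\langle a,R-x\rangle\le\tau$.*

**Proof** Round each coordinate of $x$ to a nearest value $\xi_l=(k-l+\frac12)/k$, $1\le l\le k$. Call the result $\tilde x$; each coordinate moves by at most $1/(2k)$. Let $B_l$ be the set of labels rounded to $\xi_l$, and put $C_l=B_1\cup\dots\cup B_l$, with $C_0=\emptyset$. Let $\kappa_l=\tau+|B_l|/(2kV)$. For $0\le i\le j\le k$ define
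$$M_{ij}=(C_i\setminus R)\cup(C_j\cap R),$$
$$c(i,j)=\Delta(C_i)+\sum_{l=i+1}^j\Big[\xi_l\big(\Delta(C_l)-\Delta(C_{l-1})\big)+\kappa_l\Big],$$
and set
$$s_R(S)=-\min_{i\le j}\big[c(i,j)+\|S-M_{ij}\|_1\big],\qquad s_0(S)=-\min_i\big[\Delta(C_i)+\|S-C_i\|_1\big].$$

The pairs $i\le j$ form a lattice under coordinatewise minimum and maximum, and $M_{ij}$ respects these operations. The cost $c$ is a function of $i$ plus a function of $j$, and so is modular. By Lemma 8, $s_R$ is supermodular. So is $s_0$, which is obtained by restricting to the sublattice $i=j$.

Claim (i) is the Lipschitz property. For (ii), note that $M_{0k}=R$ and
$$c(0,k)=\hat\Delta(\tilde x)+k\tau+\tfrac1{2k}\le\hat\Delta(x)+\tfrac2k .$$

For (iii), associate with each pair $i<j$ the vector $a$ equal to $2S-\mathbf 1$ on $C_j\setminus C_i$ and zero elsewhere. Let $y$ equal $1$ on $C_i$, $\tilde x$ on $C_j\setminus C_i$, and $0$ elsewhere. Then $c(i,j)=\hat\Delta(y)+\sum_{l=i+1}^j\kappa_l$.

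The level sets of $y$ are among the $C_l$, and the distance to the binary vector $S$ is affine on the cube. Averaging over the level sets therefore gives
$$-s_0(S)\le\hat\Delta(y)+\|S-y\|_1 .$$
If $\langle a,R-x\rangle\le\tau$, we also have
$$\|S-y\|_1-\|S-M_{ij}\|_1=\langle a,R-\tilde x\rangle\le\tau+\frac{|C_j\setminus C_i|}{2kV}\le\sum_{l=i+1}^j\kappa_l .$$
Together these give $c(i,j)+\|S-M_{ij}\|_1\ge-s_0(S)$. When this holds for all $i<j$, the minimum defining $s_R(S)$ is attained with $i=j$, and so $s_R(S)=s_0(S)$. ■

**Corollary 10** *Let $R$ be random, with $\Pr[\langle a,R-x\rangle>1/k^2]\le\pi$ for every $a\in[-1,1]^V$. With probability at least $1-(Q+1)k^2\pi$, a $Q$-query algorithm run on $s_R$ has error at least $\Delta(R)-\hat\Delta(x)-2/k$.*

**Proof** Fix the algorithm's random bits and run it on $s_0$. Its queries and output are at most $Q+1$ sets that do not depend on $R$. By (iii) and a union bound, $s_R$ agrees with $s_0$ on all of them with the stated probability. In that event the run on $s_R$ is the same, and (i) and (ii) bound its error. ■

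**Proof of Theorem 3** Write $N=N(\beta,1/k^2)$ and assume $N\ge1$. Choose $x$ whose shortest list has size $N$, and let $\mathcal R=\{R:\Delta(R)>\hat\Delta(x)+\beta\}$. Say that $a\in[-1,1]^V$ *covers* $R$ if $\langle a,R-x\rangle>1/k^2$.

For each non-empty subfamily of $\mathcal R$, consider the largest fraction of it covered by a single vector. Let $\pi>0$ be the least of these fractions, attained by $\mathcal R'$. After $n$ steps of greedy covering, at most $2^Ve^{-\pi n}$ members of $\mathcal R$ remain. Hence $N\le V\ln2/\pi+1\le2V/\pi$.

Apply Corollary 10 with $R$ uniform in $\mathcal R'$. The probability of error at most $\beta-2/k$ is at most $2(Q+1)k^2V/N$, and this must be at least $2/3$. ■

**Proof of Corollary 4** The list number does not increase when $\beta$ increases or $\tau$ decreases. For $\beta>\beta^*$ it is thus polynomial for all small $\tau$, and Theorem 2 applies. For $0<\beta<\beta^*$ it is not polynomially bounded for any $\tau$, and Theorem 3 excludes error $\beta-2/k$ for all large $k$. ■

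**Proof of Theorem 5(a)** Choose a Lipschitz function $L'$ within $\varepsilon/8$ of $L$ everywhere. Then $\Delta'=L'\circ z$ has a Lipschitz constant $\Lambda$ independent of $V$, and some chain variable has $L'(\mathbb EZ)-\mathbb EL'(Z)\ge\gamma-3\varepsilon/8$.

Let $S(Z)$ contain the first $\lfloor Z_j|G_j|\rfloor$ labels of each group, and put $x=\mathbb E\,S(Z)$. The sets $S(Z)$ are nested, so $\hat\Delta'(x)=\mathbb EL'(Z)+o(1)$. Also $z(x)=\mathbb EZ+o(1)$.

Include each label $i$ in $R$ independently with probability $x_i$. By Hoeffding's inequality, $\Delta'(R)=L'(\mathbb EZ)+o(1)$ with probability $1-o(1)$, and we may take $\pi=e^{-2V/k^4}$ in Corollary 10. Apply it to $\Delta'/\Lambda$, with $2\Lambda/k\le\varepsilon/8$, and multiply the scores by $\Lambda$.

If $(Q+1)k^2\pi\le1/2$, then with probability at least $1/2-o(1)$ the error for $\Delta'$ is at least $\gamma-\varepsilon/2-o(1)$. The error for $\Delta$ is smaller by at most $\varepsilon/4$, so it exceeds $\gamma-\varepsilon$. ■

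## Appendix C: Lower Bounds for Pairwise Scores

For $W\ge0$, the terms $-W|S_i-S_j|$ and $-WS_i(1-S_j)$ are pairwise, as are all linear terms. We can therefore force labels in or out and tie labels into *bundles*. All other terms will be written on one representative label of each bundle. In each construction the rest of the objective is bounded above by a constant. We take $W$ so large that any set violating these constraints has negative objective, and then ignore such sets.

**Proof of Theorem 5(b)** By Theorem 1 and continuity, there are rational $a\le b$ such that
$$\varphi(t)=L(a+t(b-a))-\ell(t),\qquad\text{where }\ell(t)=(1-t)L(a)+tL(b),$$
is positive somewhere in $[0,1]$. Fix a rational $\kappa>0$ such that $\psi(t)=\varphi(t)-2\kappa t(1-t)$ has maximum $M>0$. Since $\psi(0)=\psi(1)=0$, there is $\delta>0$ with $\psi<M/2$ outside $(\delta,1-\delta)$.

We reduce from deciding whether a graph on $n_0$ vertices has a $k$-clique, where $2\le k\le n_0$. Take $n=O(n_0)$, with $n\ge n_0/\delta$, so large that the maximum of $\psi$ over multiples of $1/n$ exceeds $M/2$. Let $t_0=K/n$ attain it, so that $n_0<K<n-n_0$. Add $K-k$ vertices adjacent to each other and to all original vertices. Then add isolated vertices up to a total of $n$. The new graph has a $K$-clique exactly when the original has a $k$-clique.

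Let $V$ be a constant multiple of $n$ that clears denominators. Force in labels with count vector $a$, force out labels with count vector $\mathbf 1-b$, and give each vertex a bundle with count vector $(b-a)/n$. For a vertex set $X$, let $t=|X|/n$ and let $\bar e(X)$ count its non-adjacent pairs. Define
$$s=-\ell(t)-2\kappa t(1-t)-\kappa(t-t_0)^2-\kappa\,\bar e(X)/n^2 .$$
The coefficient of each pair of vertices is at least $2\kappa/n^2-\kappa/n^2$, so $s$ is pairwise. Moreover,
$$s+\Delta=\psi(t)-\kappa(t-t_0)^2-\kappa\,\bar e(X)/n^2 .$$
This equals $\psi(t_0)$ if $X$ is a $K$-clique, and is at most $\psi(t_0)-\kappa/n^2$ otherwise. ■

For the remaining parts we first state the hard problem, and then embed it in an arbitrary count loss. Graphs now have non-negative edge weights and a probability measure $\mu$ on their vertices. We write $\operatorname{var}(X)=\mu(X)(1-\mu(X))$.

Under SSEH, for every integer $q\ge2$ and every $\eta\in(0,\frac12)$, it is NP-hard to distinguish the following cases.

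* **Yes:** the vertices split into $q$ parts of measure $1/q$, with total weight at most $\eta$ between parts.
* **No:** every $X$ with $\eta\le\mu(X)\le1-\eta$ has $\operatorname{cut}(X)\ge1/\eta$.

Indeed, for fixed $q,\eta$ and all small $e>0$, Theorem 3.5 of [17] gives weight $O(e)$ in the first case and $\Omega(\sqrt e)$ in the second (see also their Remark 3.4). We multiply the weights by $e^{-3/4}$.

**Lemma 11** *Fix a count loss and $\varepsilon'>0$. There are constants $q\ge2$ and $B,\sigma>0$, and a polynomial-time map from graphs to pairwise instances of (1), such that:*

*(i) if the vertices split into $q$ parts of measure $1/q$ with weight $\omega$ between parts, then $\mathrm{OPT}\ge\gamma-\varepsilon'-q\omega$;*

*(ii) if $\operatorname{cut}(X)\le B$ implies $\operatorname{var}(X)\le\sigma$, then $\mathrm{OPT}\le\varepsilon'$;*

*(iii) in every case $\mathrm{OPT}\ge-\varepsilon'$.*

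*For fixed vertices and measure, the score is affine in the edge weights, and $s(T)$ does not depend on them.*

**Proof** By continuity there are rational points $c_0\le\dots\le c_{q-1}$, possibly repeated, whose uniform distribution has gap at least $\gamma-\varepsilon'/2$ in (3). For $t\in[0,1]^{q-1}$ put
$$\zeta(t)=c_0+\sum_it_i(c_i-c_{i-1}),\qquad\ell(t)=L(c_0)+\sum_it_i\big(L(c_i)-L(c_{i-1})\big),$$
and let $g=L\circ\zeta-\ell$. The function $g$ vanishes at the $q$ vectors of the form $(1,\dots,1,0,\dots,0)$. At $t_i=(q-i)/q$ it is at least $\gamma-\varepsilon'/2$. Choose an integer $B>\max g$. Choose $\sigma\le1/8$ so that $g\le\varepsilon'/2$ within distance $2\sigma$ of those $q$ vectors in the maximum norm.

Force in labels with count vector approximately $c_0$, and force out labels with count vector approximately $\mathbf 1-c_{q-1}$. For each $1\le i<q$ and vertex $v$, form a bundle with count vector approximately $\mu(v)(c_i-c_{i-1})$ and with its representative in $G_1$. Taking $V$ to be a large constant multiple of the number of vertices makes the total rounding error as small as we wish.

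A union of bundles corresponds to vertex sets $X_1,\dots,X_{q-1}$. Put $t_i=\mu(X_i)$. By uniform continuity we may assume $|\Delta-L(\zeta(t))|\le\varepsilon'/2$. Define the pairwise score
$$s=-\ell(t)-P,\qquad P=\sum_{i=1}^{q-1}\operatorname{cut}(X_i)+2B\sum_{i=1}^{q-2}\mu(X_{i+1}\setminus X_i).$$
Then $s+\Delta$ is within $\varepsilon'/2$ of $g(t)-P$.

For (i), let $X_i$ be the union of the last $q-i$ parts. These sets are nested, so $P\le q\omega$. For (iii), let every $X_i$ be empty.

For (ii), we may assume $P<B$, since otherwise $g(t)-P<0$. Every $t_i$ is then within $2\sigma$ of 0 or 1. If $t_i$ were near 0 and $t_{i+1}$ near 1, we would have $\mu(X_{i+1}\setminus X_i)\ge1/2$ and $P\ge B$. So $t$ is within $2\sigma$ of one of the $q$ vectors above, and $g(t)\le\varepsilon'/2$.

Finally, $T$ contains all representatives or none, so the cut terms vanish on $T$. ■

**Proof of Theorem 5(c)** Apply Lemma 11 with $\varepsilon'=\varepsilon/4$, and take $\eta<\min(\sigma,1/B,\varepsilon'/q)$. A No graph gives $\mathrm{OPT}\le\varepsilon/4$. A Yes graph gives $\mathrm{OPT}\ge\gamma-\varepsilon/2$, so any set of error at most $\gamma-\varepsilon$ has value at least $\varepsilon/2$. Evaluating the returned set decides the case. ■

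We next need products. Given graphs $H_1,\dots,H_K$, equip the product of their vertex sets with the product measure. For a subset $X$, fix all coordinates other than $j$ at random, obtaining a subset of $H_j$. Let $D_j(X)$ be its expected cut and $I_j(X)$ its expected variance. Both are cut functions of graphs on the product. The Efron–Stein inequality states that
$$\operatorname{var}(X)\le\sum_jI_j(X).\tag{6}$$

**Proof of Theorem 5(d)** Apply Lemma 11 with $\varepsilon'=\varepsilon/8$. Put $\theta^*=2B/\sigma$ and $\lambda=2\varepsilon'/(\theta^*)^2$. Choose an even $K\ge4\gamma q^2/(\lambda\varepsilon'^2)$, and then $\eta\le\varepsilon'/q$ with $(K+B)\eta\le\sigma/2$.

Suppose we are given $K$ graphs, of which an unknown one, $H_{j^*}$, is Yes and the others are No. Apply the lemma to their product with cut function $\sum_j(D_j+\theta_jI_j)$, where $\theta\ge0$. This defines a single training instance. After dropping the constant $s(T)$,
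$$J(\theta)=\mathrm{OPT}(\theta)+\frac\lambda2\sum_j\theta_j^2 .$$

In a No graph every set has $\operatorname{var}\le\eta+\eta\operatorname{cut}$, so $I_j\le\eta+\eta D_j$ for $j\ne j^*$. Set $\theta_{j^*}=\theta^*$ and all other parameters to zero. By (6), a set of cut at most $B$ then has variance at most $B/\theta^*+(K+B)\eta\le\sigma$. Part (ii) of the lemma gives $\min J\le2\varepsilon'$.

The supposed algorithm therefore returns $\theta$ with $J(\theta)\le\gamma-6\varepsilon'$. Part (iii) gives $\sum_j\theta_j^2\le2\gamma/\lambda$. The partition of $H_{j^*}$ lifts to the product with weight at most $\eta+\theta_{j^*}$ between parts, so (i) gives $\theta_{j^*}\ge\varepsilon'/q$. By the choice of $K$, at most $K/2$ coordinates are this large. We can thus discard half of the graphs while keeping the Yes graph.

Now take a formula with exactly one satisfying assignment. Maintain at most $K/2$ partial assignments, exactly one of which extends to the solution. Extend each by both values of the next variable, pad with unsatisfiable formulas, reduce to $K$ graphs, and discard half. Repeating this finds the solution in polynomial time. By [23], a polynomial-time algorithm for uniquely satisfiable formulas implies $\mathrm{NP}=\mathrm{RP}$. ■

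## Appendix D: The F-Score

**Proof of Theorem 6** Let $F(u,v)$ be either measure. We must maximise $\mathbb EF(Z)-F(\mathbb EZ)$ over chain variables $Z=(Z_1,Z_2)$.

Both measures are concave in $u$ and convex in $v$, and $\partial_uF$ is non-increasing in $v$. For the F-score the last claim holds because $\partial_uF=2y/(y+u)^2$ with $y=1+\rho v\ge u$.

Put $u=\mathbb EZ_1$. The variables $Z_1$ and $Z_2$ are similarly ordered, so concavity and Chebyshev's sum inequality give
$$\mathbb EF(Z)\le\mathbb EF(u,Z_2)+\mathbb E[\partial_uF(u,Z_2)(Z_1-u)]\le\mathbb EF(u,Z_2).$$
By convexity we may then replace $Z_2$ by a $\{0,1\}$-valued variable with the same mean. It therefore suffices to consider the two points $(u,0)$ and $(u,1)$.

On an interval $[y_0,y_1]$, the chord of $1/y$ exceeds the function by at most $(y_0^{-1/2}-y_1^{-1/2})^2$, with equality at $\sqrt{y_0y_1}$. For the Jaccard index this gives $\max_uu(1-\sqrt p)^2=(1-\sqrt p)^2$.

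For the F-score, with $c=p^{-1/3}$, it gives $\max_{u\in[0,1]}2f(u)^2$, where
$$f(u)=\sqrt{\frac u{1+u}}-\sqrt{\frac u{c^3+u}},\qquad f'(u)=\frac{(1+u)^{-3/2}-c^3(c^3+u)^{-3/2}}{2\sqrt u}.$$
The derivative is positive exactly for $u<c^2/(c+1)$. This threshold is at least 1 exactly when $p\le\sqrt5-2$, and then $u=1$ gives the first formula. Otherwise $u=c^2/(c+1)$ gives $2(c-1)^2/(c^2+c+1)$, which is the second. ■

**Proof of Theorem 7** After rescaling the weights, Theorem 1.1 of [19] gives the following for every fixed $C>1$. For a graph on $n$ vertices with uniform measure, it is NP-hard to distinguish:

* **Yes:** some non-empty $X$ with $\mu(X)\le1/2$ has $\operatorname{cut}(X)\le\mu(X)$.
* **No:** every $X$ has $\operatorname{cut}(X)\ge C\operatorname{var}(X)$.

Choose $\eta\le\varepsilon/7$ with $1/\eta$ an integer, then $r$ with $2^{-r}\le\eta$, and put $C=2r/\eta^3$. Take the product of $r$ copies of the graph, with cut function $\sum_jD_j$. In the Yes case, $X^r$ has measure $\delta=\mu(X)^r\le\eta$ and cut at most $r\delta$. In the No case, (6) shows that $\operatorname{cut}\ge C\operatorname{var}$ still holds.

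For each guess $1\le h\le n/2$ of $|X|$, put $\delta=(h/n)^r$ and build the following instance. The ground truth has $h^r$ labels, all forced in. Each product vertex is a bundle of $1/\eta$ false labels. A vertex set $Y$ has loss and score
$$\Delta=\frac{\mu(Y)}{2\eta\delta+\mu(Y)},\qquad s=-\frac\eta{r\delta}\operatorname{cut}(Y)-2\mu(Y).$$

In the Yes case, with the correct guess, $Y=X^r$ has value at least $1-5\eta$.

In the No case every set has value at most $\eta$, for every guess. If $\mu(Y)\le\eta^2\delta$, then $\Delta\le\eta$. If $\mu(Y)\ge1/2$, then $s\le-1$. Otherwise $\operatorname{cut}(Y)\ge C\eta^2\delta/2$, and again $s\le-1$.

An algorithm with error at most $1-\varepsilon$ finds a set of value at least $2\eta$ for some guess in the Yes case, and so distinguishes the two cases. ■
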